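\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathop{\mathrm{Var}}\nolimits}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{The maximum of the Gaussian $1/f^{\alpha}$-noise with monotone spectrum: the exact range of the Gumbel law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a stationary Gaussian trigonometric polynomial of degree $n$ and variance $\sigma_n^2$ whose spectrum $R$ is eventually positive and monotone, with $nR(n)=O(\sigma_n^2)$. We show that its maximum can be normalized to converge to the Gumbel law if and only if $\sigma_n^2/\log n$ is unbounded, and we find the scale of the fluctuations. For a class of spectra of critical index $\alpha=1$, including $R(k)=(\log k)^{\beta}/k$ with $\beta>0$, we also compute the centering.
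\end{abstract}

\section{Introduction and statement of the results}\label{sec:main}
A $1/f^{\alpha}$-noise is a random signal whose power at frequency $f$ behaves like $f^{-\alpha}$. Kabluchko~\cite{kabluchko} proved that the maximum of the Gaussian $1/f^\alpha$-noise is asymptotically Gumbel when the spectrum is eventually monotone and regularly varying with index $-\alpha$, where $\alpha<1$. For the pure $1/f$-noise a different limit is expected. Our purpose is to determine exactly where the Gumbel law stops, without assuming regular variation.

Given a sequence $R(k)\geq 0$ and independent standard Gaussian variables $U_k,V_k$, put
\begin{equation}\label{eq:def_X}
X_n(t)=\sum_{k=1}^n \sqrt{R(k)}\,(U_k\sin (k t) +V_k \cos (k t)),\qquad M_n=\max_{t\in\T}X_n(t),
\end{equation}
where $\T=\R/2\pi\mathbb Z$. Write $\sigma_n^2=\sum_{k\leq n}R(k)$. Our standing assumption is that
\begin{equation}\label{eq:A}
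R \text{ is eventually positive and monotone, and } nR(n)=O(\sigma_n^2).
\end{equation}
The last requirement is automatic if $R$ is eventually nonincreasing, and also if $R$ is regularly varying with any index. The fluctuations of $M_n$ turn out to be governed by
\begin{equation}\label{eq:def_s}
s_n=\max_{1\leq m\leq n}\frac{\sigma_m}{\sqrt{2\log (m+1)}}.
\end{equation}
In the following main result, $\gamma$ is Euler's constant.

\begin{theorem}\label{theo:main}
Assume~\eqref{eq:A}.
\begin{enumerate}
\item If $\limsup_{n\to\infty}\sigma_n^2/\log n=\infty$, then $\Var M_n\sim \frac{\pi^2}{6}s_n^2$ and
$$
\lim_{n\to\infty}\P\left[M_n\leq \E M_n+s_n(z-\gamma)\right]=e^{-e^{-z}},\qquad z\in\R.
$$
\item If $\limsup_{n\to\infty}\sigma_n^2/\log n<\infty$, then $\Var M_n$ is bounded away from $0$ and $\infty$ for large $n$. Moreover, there are no $a_n>0$, $b_n\in\R$ for which $(M_n-b_n)/a_n$ converges to the Gumbel law, even along a subsequence.
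\end{enumerate}
\end{theorem}

In this generality we have no formula for $\E M_n$. For $\alpha<1$ one is given in~\cite{kabluchko}, and our second result supplies one for a class of spectra with $\alpha=1$. Let $W$ be the smooth centered Gaussian process on $\R$ with stationary increments and
$$
\E W(t)^2=2D(t),\qquad D(t)=\int_0^1\frac{1-\cos (xt)}{x}\,dx.
$$
For $1<\kappa<\infty$ define
\begin{equation}\label{eq:def_theta}
\Gamma(t)=\frac{W(t)-2D'(t)W'(0)}{\sqrt{2\kappa}\,D(t)},\qquad
\vartheta_\kappa=\E\Big[(1-\Gamma(0))\mathbf 1_{\{\sup_{\R}\Gamma\leq 1\}}\Big],
\end{equation}
where $\Gamma(0)$ is defined by continuity. For $\kappa=\infty$ put $\Gamma=0$ and $\vartheta_\infty=1$.

\begin{theorem}\label{theo:center}
Let $R(k)=L(k)/k$ be eventually monotone, where $L$ is slowly varying and $L(n)\sigma_n^{-2}\log n\to\kappa\in(1,\infty]$. Put $\omega_n^2=\sigma_n^{-2}\sum_{k\leq n}k^2R(k)$. Then $0<\vartheta_\kappa<\infty$ and
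$$
\lim_{n\to\infty}\P\left[\frac{M_n}{\sigma_n}\leq \sqrt{2\log\omega_n}+\frac{\log\vartheta_\kappa+z}{\sqrt{2\log n}}\right]=e^{-e^{-z}},\qquad z\in\R.
$$
\end{theorem}

\begin{example}
Let $R(k)=(\log k)^\beta/k$ for $k\geq2$. If $\beta\leq0$, then $M_n-\E M_n$ is tight and there is no Gumbel limit. If $\beta>0$, then Theorem~\ref{theo:center} applies with $\kappa=1+\beta$, and the threshold for $M_n/\sigma_n$ can be written as
$$
\sqrt{2\log n}+\frac1{\sqrt{2\log n}}\left(-\frac12\log\log n+\frac12\log\frac{1+\beta}2+\log\vartheta_{1+\beta}+z\right).
$$
\end{example}

\begin{example}
Under~\eqref{eq:A}, the Gumbel law holds whenever $kR(k)\to\infty$, however slowly. There are also decreasing step sequences $R$ for which $\sigma_n^2/\log n$ has lower limit $0$ and upper limit $\infty$. For these the Gumbel law still holds along the full sequence, but not on the classical scale $\sigma_n/\sqrt{2\log n}$.
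\end{example}

\begin{remark}
The theorem of~\cite{kabluchko} can be written as the formula of Theorem~\ref{theo:center} with $\vartheta_\kappa$ replaced by $1$. For the $1/f$-noise, a non-Gumbel limit was predicted by Fyodorov and Bouchaud~\cite{fb}. Randomly shifted Gumbel limits have since been proved for wide classes of logarithmically correlated fields~\cite{madaule,drz}. Spectra $L(k)/k$ are analogous to variable speed branching Brownian motion~\cite{bh,mz,abgh} and to the scale-inhomogeneous free field~\cite{fh}. Those papers obtain explicit centerings for particular classes of variance profiles, using the branching or Markov property. The process $X_n$ has neither property, and~\eqref{eq:A} allows its profile $\log m\mapsto\sigma_m^2$ to have no limiting shape. The quantity $2s_n^2$ corresponds to the initial slope of the concave hull of the profile, familiar from the continuous random energy model~\cite{bk}. For hypercontractive bounds on the variance of Gaussian maxima see~\cite{tanguy}, and for recent work on the strongly correlated regime with a Gaussian limit see~\cite{lm}.
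\end{remark}

Below, $C$ and $c$ denote positive constants which do not depend on $n$ and need not be the same at each occurrence. We always take $n$ sufficiently large.

\section{Method of the proof}\label{sec:method}
The proof in~\cite{kabluchko} rests on a theorem of Seleznjev~\cite{seleznjev}, which requires a uniform version of Berman's condition. That condition fails for $\alpha=1$. We replace it by a criterion which involves neither the centering nor the local structure of the process. By a \textit{circular process} we mean a continuous centered Gaussian process on a circle whose law is invariant under rotations.

\begin{theorem}\label{theo:crit}
Let $\xi_n$ be circular processes on $\T$ with covariance functions $\rho_n$, where $\rho_n(t)<\rho_n(0)$ for $0<|t|\leq\pi$. Put $a_n^2=6\pi^{-2}\Var\max\xi_n$. Suppose that for every $\delta>0$,
$$
\sup_{\delta\leq|t|\leq\pi}|\rho_n(t)|=o(a_n^2).
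$$
Then $(\max\xi_n-\E\max\xi_n)/a_n+\gamma$ converges in distribution to the standard Gumbel law.
\end{theorem}

The reason is that for any limiting distribution function $F$, the function $\log(-\log F)$ is concave by Pr\'ekopa's theorem and convex by Ehrhard's inequality. To apply the criterion we need the size of the fluctuations. It is given by two matching tail bounds.

\begin{proposition}\label{prop:lower}
Assume~\eqref{eq:A}. Let $m=m(n)$ attain the maximum in~\eqref{eq:def_s} and let $\mu_n$ be the median of $M_n$. For every $\eps\in(0,1)$ there is $C$ such that for all $y>0$,
$$
\P[M_n>\mu_n+(1-\eps)ys_n]\geq\frac12\exp\left(-y\sqrt{\frac{\log (Cm)}{\log(m+1)}}-\frac{y^2}{4\log(m+1)}\right).
$$
\end{proposition}

\begin{proposition}\label{prop:upper}
Assume~\eqref{eq:A}. Then $\Var M_n\leq Cs_n^2$, and for every $\eps\in(0,\frac14)$ there is $C$ such that for all $y>0$,
$$
\P[M_n>\E M_n+ys_n]\leq Ce^{-(1-2\eps)y}.
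$$
\end{proposition}

Proposition~\ref{prop:lower} is an anti-concentration estimate in the spirit of~\cite{cck}. Proposition~\ref{prop:upper} is proved by induction over scales. Obtaining tightness from a recursion without computing the centering is an idea found in~\cite{bz}, and our comparison of an entropy with the logarithm of the number of blocks resembles the criterion of~\cite{kp}. For an earlier use of Ehrhard's inequality in the study of fluctuations of convex functionals see~\cite{pv}. Finally, when $s_n$ is bounded, we show that two distant high peaks occur together too often for the limit to be Gumbel.

\section{Facts about Gaussian processes and log-concave laws}\label{sec:facts}
A law on $\R$ is \textit{log-concave} if it is a point mass or has a log-concave density. We use the following properties; see~\cite{prekopa,sw,lv} and~\cite[Prop.~2]{cs}.
\begin{itemize}
\item[(L1)] (Pr\'ekopa) Let $\xi$ be a Gaussian vector. If $B$ is convex, then $x\mapsto\P[(x,\xi)\in B]$ is log-concave. Conditioned on $\xi$ lying in a convex set of positive probability, each coordinate of $\xi$ has a log-concave law.
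\item[(L2)] Log-concave laws have log-concave tail functions and are closed under weak limits. Those with mean $0$ and variance $1$ have densities bounded by $1$ and uniformly exponential tails.
\item[(L3)] If log-concave laws converge weakly to the Gumbel law, then their moments converge and their densities converge uniformly.
\end{itemize}
In the next list all processes are continuous, centered and Gaussian, on a compact set, and $\Phi$ is the standard normal distribution function.
\begin{itemize}
\item[(G1)] (Concentration; see~\cite{aw}) If all variances are at most $v$, then $\E e^{\theta(\max\xi-\E\max\xi)}\leq e^{\theta^2v/2}$. Hence $\P[\max\xi>\E\max\xi+y]\leq e^{-y^2/(2v)}$ for $y>0$.
\item[(G2)] (Slepian; see~\cite{aw}) Increasing the covariances while keeping the variances fixed makes the maximum stochastically smaller.
\item[(G3)] (Gordon~\cite{gordon}) Let $I_1,\dots,I_k$ be disjoint compact sets and let $f$ be continuous. The probability that $\max_{I_i}(\xi-f)>0$ for all $i$ does not decrease if covariances between different sets are increased and those within each set are kept fixed.
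\item[(G4)] (Ehrhard~\cite{ehrhard}) The function $x\mapsto\Phi^{-1}(\P[\max\xi\leq x])$ is concave.
\item[(G5)] If $\Var(\xi(t)-\xi(u))>0$ for $t\neq u$, then the maximum is a.s.\ attained at a unique point $\tau$~\cite[Lemma~2.6]{kimpollard}. For a circular process, rotation invariance then makes $\tau$ uniform and independent of the maximum.
\end{itemize}
For a stationary process $\xi$, an interval $I$ and $\theta>0$, write
$$
d_\xi(t)=\tfrac12\E(\xi(t)-\xi(0))^2,\qquad
\Psi_I(\xi)=\log\E e^{\theta\max_I\xi}-\tfrac12\theta^2\Var\xi(0).
$$
If $\xi,Y,Z$ are stationary and $d_\xi\leq d_Y+d_Z$ on $I-I$, then
\begin{equation}\label{eq:compare}
\Psi_I(\xi)\leq\Psi_I(Y)+\theta\,\E\max\nolimits_IZ.
\end{equation}
Indeed, take $Y,Z$ independent. Adding an independent centered Gaussian constant does not change $\Psi_I$, so we may equalize the variances and get $\Psi_I(\xi)\leq\Psi_I(Y+Z)$ from (G2). The right-hand side is at most $\Psi_I(Y)+\Psi_I(Z)$, and (G1) applies to $Z$.

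We also record two elementary consequences of (L1), for which we claim no novelty.

\begin{lemma}\label{lem:prekopa}
Let $\xi$ be a circular process, and let $p_a(x)$ be the probability that $\xi$ exceeds $x$ on a given closed arc covering a fraction $a$ of the circle. Then the law of $\max\xi$ is log-concave. For rational $0<a<b<1$, all $x,y\in\R$ and $\lambda\in(0,1)$,
\begin{equation}\label{eq:prekopa}
\frac{p_a((1-\lambda)x+\lambda y)}a\geq\frac{(p_b(x)-p_a(x))^{1-\lambda}(p_b(y)-p_a(y))^{\lambda}}{b-a}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\xi_1,\dots,\xi_N$ be the values of $\xi$ at $N$ consecutive equidistant points. Add independent $N(0,1/N)$ variables to exclude ties. By cyclic symmetry, the maximum of the resulting vector has the law of its first coordinate conditioned to be the largest. This law is log-concave by (L1), and we let $N\to\infty$.

Next, $g_j(x)=\P[\xi_1,\dots,\xi_{j-1}\leq x<\xi_j]$ is log-concave in $x$ by (L1), and nonincreasing in $j$ by stationarity. If $aN$ and $bN$ are integers, then
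$$
\frac1a\sum_{j\leq aN}g_j\geq Ng_{aN}\geq\frac1{b-a}\sum_{aN<j\leq bN}g_j .
$$
The two sums converge to $p_a$ and $p_b-p_a$, which gives~\eqref{eq:prekopa}.
\end{proof}

\section{Proof of the main result}\label{sec:proof}
The covariance function of $X_n$ is $r_n(t)=\sum_{k\leq n}R(k)\cos(kt)$. Let $R$ be positive and monotone from $k_0$ on. Abel's summation and~\eqref{eq:A} give
\begin{gather}
|r_n(t)-r_K(t)|\leq\frac{\pi}{|t|}\max_{K<k\leq n}R(k),\qquad k_0\leq K<n,\quad 0<|t|\leq\pi,\label{eq:abel}\\
R(n)\leq Cs_n^2\,\frac{\log(n+1)}n.\label{eq:Rn}
\end{gather}
For fixed $m\geq0$ and large $n$, the process $X_n-X_m$ contains two consecutive frequencies, so (G5) applies to it.

\subsection{Proof of Theorem~\ref{theo:crit}}
Rescale so that $a_n=1$, and put $b_n=\E\max\xi_n$. By Lemma~\ref{lem:prekopa} and (L2), every subsequence has a further one along which $\max\xi_n-b_n$ converges to a law with continuous distribution function $F$, mean $0$ and variance $\pi^2/6$. It suffices to show that $F$ is of Gumbel type. By Helly's theorem we may assume that $\P[\max_{[0,2\pi a]}\xi_n\leq b_n+x]$ converges to some $F_a(x)$ for all $x\in\R$ and all rational $a\in(0,1)$.

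Let $a=1/(K+1)$ and take $K$ disjoint closed arcs $I_i$ of length $2\pi a$. Let $w_n\to0$ bound the absolute values of the covariances between different arcs. Take independent $N(0,w_n)$ variables $g,g_1,\dots,g_K$ and independent copies $\xi_n^{(i)}$ of $\xi_n$. By (G2), in the stochastic order,
\begin{align*}
\max_i\max_{I_i}(\xi_n+g)&\leq\max_i\max_{I_i}(\xi_n^{(i)}+g_i),\\
\max_i\max_{I_i}(\xi_n^{(i)}+g)&\leq\max_i\max_{I_i}(\xi_n+g_i).
\end{align*}
By (G5), the maximum over $\bigcup I_i$ differs from the global one with probability $a$. Since $w_n\to0$ and $F$ is continuous, we obtain
$$
F\leq F_a^K\leq F+a.
$$
Therefore, on the open interval $J=\{0<F<1\}$,
\begin{equation}\label{eq:nu}
\frac{1-F_a(x)}a\to\nu(x):=-\log F(x)\qquad\text{as } a=\frac1{K+1}\to0.
\end{equation}

Inequality~\eqref{eq:prekopa} holds with $p_a=1-F_a$. Letting first $a\to0$ and then $b\to0$ through reciprocals of integers, we see that $\log\nu$ is concave on $J$. On the other hand, put $u_a=\Phi^{-1}(1-a)$. By~\eqref{eq:nu} and the asymptotics of the normal tail,
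$$
u_a\left(\Phi^{-1}(F_a(x))-u_a\right)\to-\log\nu(x),\qquad x\in J.
$$
So $-\log\nu$ is concave on $J$ by (G4). Thus $\log\nu$ is affine on $J$. Since $F$ is continuous, $\log\nu$ would be unbounded near a finite endpoint of $J$. Hence $J=\R$, and $F$ is of Gumbel type.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}
Put $h=r_m/\sigma_m^2$ and $\zeta=X_m(0)/\sigma_m$. Since $h(t)\geq1-m^2t^2/2$, the set $A=\{h\geq1-\eps\}$ covers a fraction $a\geq c/m$ of $\T$. Let $\tau$ be the maximizer of $X_n$. By (G5), the event $B=\{M_n>\mu_n,\ \tau\in A\}$ has probability $a/2$.

On $B$, the maximum of $X_n+ys_nh$ exceeds $\mu_n+(1-\eps)ys_n$. It is attained only in $A$, because $h(t)<h(\tau)$ for $t\notin A$. By (G5), the Cameron--Martin formula and Jensen's inequality,
\begin{align*}
a\,\P[M_n>\mu_n+(1-\eps)ys_n]
&\geq\E\left[\mathbf 1_B\exp\left(-\frac{ys_n}{\sigma_m}\zeta-\frac{y^2s_n^2}{2\sigma_m^2}\right)\right]\\
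&\geq\frac a2\exp\left(-\frac{ys_n}{\sigma_m}\E[\zeta\mid B]-\frac{y^2s_n^2}{2\sigma_m^2}\right).
\end{align*}
As $\zeta$ is standard normal, $\E[\zeta\mid B]\leq\sqrt{2\log(2/a)}$. It remains to insert $s_n/\sigma_m=(2\log(m+1))^{-1/2}$.\qed

\subsection{Proof of Proposition~\ref{prop:upper}}
Fix $\eps\in(0,\frac14)$ and put $\xi=X_n/s_n$.

\medskip
\noindent\textit{Step 1: choice of scales.}
The error made in splitting $\xi$ at frequency $K$ will be measured by
$$
v(K)=\frac1{s_n^2}\left(\frac1{K^2}\sum_{k\leq K\wedge n}k^2R(k)+K\max_{K<k\leq n}R(k)\right),
$$
where an empty maximum is $0$. Fix $i_0$ with $2^{i_0}\geq2k_0$. We claim that
\begin{equation}\label{eq:sum_v}
\sum_{i=i_0}^Jv(2^i)\leq CJ,\qquad J\geq i_0.
\end{equation}
Put $N=2^J\wedge n$, so that $\sigma_N^2\leq Cs_n^2J$. The first terms in the bracket add up to at most $\frac43\sigma_N^2$. If $R$ is eventually nonincreasing, then $KR(K)\leq2(\sigma_K^2-\sigma_{K/2}^2)$, and the second terms add up to at most $2\sigma_N^2$. Otherwise they add up to at most $2NR(n)$. This is at most $Cs_n^2\log(N+1)$ by~\eqref{eq:Rn}, since $x^{-1}\log(x+1)$ decreases. So~\eqref{eq:sum_v} holds.

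Let $K_0$ be a large power of $2$, to be chosen independently of $n$. By~\eqref{eq:sum_v} and the pigeonhole principle, we can successively choose powers of two $K_1<K_2<\dots$ such that, with $T_j=\log K_j$ and $\ell_j=T_{j+1}-T_j$,
\begin{equation}\label{eq:scales}
\frac{\eps^2}{16}T_j\leq\ell_j\leq\frac{\eps^2}8T_j,\qquad v(K_{j+1})\leq C,\qquad j\geq0.
\end{equation}
Here and in Steps 2 and 3, the constants do not depend on $j$ or $K_0$. Define
$$
\psi_j(\theta)=\log\E\exp\Big(\theta\max_{[0,2\pi/K_j]}\xi\Big).
$$

\medskip
\noindent\textit{Step 2: passing from one scale to the next.}
Fix $j$ and write $K=K_{j+1}$, $\ell=\ell_j$, $T=T_j$. By~\eqref{eq:def_s},
\begin{equation}\label{eq:w}
w:=\sigma_{K\wedge n}^2/s_n^2\leq2(T+\ell+1).
\end{equation}
Let $\mathcal E$ be a standard exponential variable. We show that there is a nondecreasing concave function $Q$ on $(0,\infty)$, equal to $0$ if $K\geq n$, such that for $0<\theta\leq1$,
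\begin{align}
\psi_j(\theta)-\ell\leq\psi_{j+1}(\theta)&\leq\tfrac12\theta^2w+\log\E e^{\theta Q(\mathcal E)}+C,\label{eq:step_up}\\
\psi_j(\theta)&\geq\tfrac12\theta^2w+\log\E e^{\theta Q(\ell+\mathcal E)}-C\sqrt T.\label{eq:step_low}
\end{align}

Put $a=2\pi/K$. The interval $[0,2\pi/K_j]$ consists of $e^\ell$ blocks of length $a$, which gives the first inequality in~\eqref{eq:step_up}. Fix a smooth, even, positive definite function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. Let $\rho=(r_n-r_{K\wedge n})/s_n^2$, and let $Y$ be a stationary centered Gaussian process on $\R$ with covariance $\rho(t)\chi(t/a)$. Then $\Var\xi(0)-\Var Y(0)=w$ and
$$
d_\xi(t)-d_Y(t)=\frac{\sigma_{K\wedge n}^2-r_{K\wedge n}(t)}{s_n^2}-\rho(t)\left(1-\chi(t/a)\right).
$$
Since $v(K)\leq C$, the first term lies in $[0,Ct^2/a^2]$. By~\eqref{eq:abel} we have $|\rho(t)|\leq Ca/|t|$ for $|t|\leq\pi$, so the second term is at most $C\min(1,|t|/a)$ in absolute value. Let $Z$ be a stationary centered Gaussian process with covariance $C(1-|t|/a)_+$, where $C$ is large. Then
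$$
d_\xi\leq d_Y+d_Z\ \text{ on }[-a,a],\qquad d_Y\leq d_\xi+d_Z\ \text{ on }[-\pi,\pi].
$$
The expected maximum of $Z$ is at most $C$ on one block, and by (G1) at most $C\sqrt T$ on $e^\ell$ blocks. The maxima $\eta_i$ of $Y$ over every second block are independent and identically distributed. Hence~\eqref{eq:compare} yields
\begin{align}
\psi_{j+1}(\theta)&\leq\tfrac12\theta^2w+\log\E e^{\theta\eta_1}+C,\label{eq:eta_up}\\
\psi_j(\theta)&\geq\tfrac12\theta^2w+\log\E\exp\Big(\theta\max_{1\leq i\leq e^\ell/2}\eta_i\Big)-C\sqrt T.\label{eq:eta_low}
\end{align}

The $2a$-periodization of $\rho(t)\chi(t/a)$ has nonnegative Fourier coefficients and agrees with this function on $[-a,a]$. So $Y|_{[0,a]}$ has the law of a circular process restricted to a half-circle. The maximum $\eta$ of that process over the full circle satisfies
$$
\P[\eta_1>y]\leq\P[\eta>y]\leq2\P[\eta_1>y].
$$
By Lemma~\ref{lem:prekopa}, $-\log\P[\eta>y]$ is convex in $y$. Its inverse $Q$ is nondecreasing and concave, and $\eta$ has the law of $Q(\mathcal E)$. If $Y=0$ we take $Q=0$. Now~\eqref{eq:step_up} follows from~\eqref{eq:eta_up}. Further,
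$$
\P\Big[\max_{i\leq e^\ell/2}\eta_i>y\Big]\geq1-e^{-e^\ell\P[\eta>y]/4}\geq\frac15\min\left(1,e^\ell\P[\eta>y]\right)=\frac15\P[Q(\ell+\mathcal E)>y],
$$
so~\eqref{eq:step_low} follows from~\eqref{eq:eta_low}.

\medskip
\noindent\textit{Step 3: the induction.}
Let $H_j(\theta)=\theta\psi_j'(\theta)-\psi_j(\theta)$. By convexity of $\psi_j$,
\begin{equation}\label{eq:secant}
H_j(\theta)\leq\frac{\theta\psi_j(\theta')-\theta'\psi_j(\theta)}{\theta'-\theta}\leq H_j(\theta'),\qquad0<\theta<\theta'.
\end{equation}
Put $\delta_j=T_j^{-1/4}$, $\theta_0=1-2\eps$ and $\theta_{j+1}=\theta_j+3\delta_j$. Since $T_j$ grows geometrically, all $\theta_j$ are at most $1-\eps$ if $K_0$ is large. We claim that for large $K_0$,
\begin{equation}\label{eq:claim}
H_j(\theta_j)\leq(1-\eps/2)T_j,\qquad j\geq0.
\end{equation}
Keep the notation of Step 2 and write $\theta=\theta_j$, $\delta=\delta_j$. Let $q\geq0$ be the right derivative of $Q$ at $\ell$, so that
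\begin{equation}\label{eq:tangent}
Q(u)\leq Q(\ell)+q(u-\ell),\qquad u>0.
\end{equation}

Suppose first that $(\theta+2\delta)q<1$. Put $\theta'=\min(1,(1-\delta)/q)$, with $\theta'=1$ if $q=0$. For either value of the minimum,
$$
\theta'-\theta\geq\delta,\qquad1-\theta'q\geq\delta,\qquad\frac{1-\theta'q}{\theta'-\theta}\leq\frac1\eps.
$$
From~\eqref{eq:step_up} with~\eqref{eq:tangent}, and from~\eqref{eq:step_low}, we get
\begin{align*}
\psi_j(\theta')&\leq\tfrac12\theta'^2w+\theta'Q(\ell)+(1-\theta'q)\ell+\log(1/\delta)+C,\\
\psi_j(\theta)&\geq\tfrac12\theta^2w+\theta Q(\ell)-C\sqrt T.
\end{align*}
The unknown value $Q(\ell)$ cancels in~\eqref{eq:secant}. Using~\eqref{eq:w} and~\eqref{eq:scales},
$$
H_j(\theta)\leq\tfrac12\theta\theta'w+\frac\ell\eps+CT^{3/4}\leq(1-\eps)T+\frac\eps4T+CT^{3/4}.
$$
For large $K_0$ this gives~\eqref{eq:claim} at $j$, with no induction hypothesis.

Suppose next that $\theta'q\geq1$, where now $\theta'=\theta+2\delta$. By~\eqref{eq:tangent}, $\theta'Q(u)-u\leq\theta'Q(\ell)-\ell$ for $u\leq\ell$. Splitting the integral at $\ell$, we obtain
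$$
\E e^{\theta'Q(\mathcal E)}=\int_0^\infty e^{\theta'Q(u)-u}\,du\leq(\ell+1)e^{-\ell}\,\E e^{\theta'Q(\ell+\mathcal E)}.
$$
Hence~\eqref{eq:step_up} and~\eqref{eq:step_low} give
$$
\psi_j(\theta')\geq\psi_{j+1}(\theta')+\ell-C\sqrt T,\qquad\psi_j(\theta_{j+1})\leq\psi_{j+1}(\theta_{j+1})+\ell.
$$
Apply~\eqref{eq:secant} to $\psi_j$ and $\psi_{j+1}$ at the points $\theta'$ and $\theta_{j+1}=\theta'+\delta$:
$$
H_j(\theta)\leq H_j(\theta')\leq H_{j+1}(\theta_{j+1})-\ell+CT^{3/4}.
$$
If~\eqref{eq:claim} holds at $j+1$, the right-hand side is at most $(1-\eps/2)T-\eps\ell/2+CT^{3/4}$. By~\eqref{eq:scales}, this gives~\eqref{eq:claim} at $j$ for large $K_0$.

Whenever $K_{j+1}\geq n$ we have $q=0$, and the first case applies. So~\eqref{eq:claim} follows by downward induction.

\medskip
\noindent\textit{Step 4: conclusion.}
Now $K_0$ is fixed. Put $M=M_n/s_n$. By~\eqref{eq:secant} and~\eqref{eq:claim}, $\psi_0(\theta_0)-2\psi_0(\theta_0/2)\leq T_0$. As $\T$ consists of $K_0$ arcs of length $2\pi/K_0$, it follows that
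$$
\E e^{\theta_0M}\leq K_0^2\left(\E e^{\theta_0M/2}\right)^2.
$$
Choose $b$ with $\E e^{\theta_0(M-b)/2}=2$. The inequalities of Markov and Paley--Zygmund give
$$
\P[M>b+y]\leq4K_0^2e^{-\theta_0y},\qquad\P[M\geq b]\geq\frac1{4K_0^2}.
$$
Thus $\P[b\leq M\leq b+C]\geq c$. The density of $M$ is at most $(\Var M)^{-1/2}$ by Lemma~\ref{lem:prekopa} and (L2), so $\Var M\leq C$. Chebyshev's inequality then gives $|\E M-b|\leq C$, and the tail bound follows.\qed

\subsection{Proof of Theorem~\ref{theo:main}, part 1}
Proposition~\ref{prop:lower} with $y=1$ and Proposition~\ref{prop:upper} show that under~\eqref{eq:A},
\begin{equation}\label{eq:var}
cs_n^2\leq\Var M_n\leq Cs_n^2.
\end{equation}
The hypothesis of part 1 means that $s_n\to\infty$. By~\eqref{eq:abel} and~\eqref{eq:Rn}, for fixed $\delta>0$,
$$
\sup_{\delta\leq|t|\leq\pi}|r_n(t)|\leq C(1+R(n))=o(s_n^2).
$$
So Theorem~\ref{theo:crit} applies to $X_n$, and it remains to show that $s_n/a_n\to1$.

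By~\eqref{eq:var} we may suppose that $s_n/a_n\to\lambda\in(0,\infty)$. The limit law of $(M_n-\E M_n)/s_n$ then has a right tail of exact order $e^{-\lambda y}$. Proposition~\ref{prop:upper} gives $\lambda\geq1$. Since $s_n\to\infty$, we have $m(n)\to\infty$. Also $|\mu_n-\E M_n|\leq Cs_n$ by~\eqref{eq:var}. Hence Proposition~\ref{prop:lower} gives $\lambda\leq1$.\qed

\subsection{Proof of Theorem~\ref{theo:main}, part 2}
Here $s_n$ increases to a finite positive limit, so the statement on the variance follows from~\eqref{eq:var}. By~\eqref{eq:Rn}, $R(k)=O(k^{-1}\log k)$. Thus $r_n$ converges in $L^2(\T)$ to a nonzero function $r$ with integral $0$. By~\eqref{eq:abel}, the convergence is uniform away from the origin. In this subsection, integrals over $\T$ are taken with respect to the uniform probability measure.

Suppose that $(M_n-b_n)/a_n$ converges to the Gumbel law along a subsequence. By (L3) and~\eqref{eq:var}, $a_n$ is bounded away from $0$ and $\infty$. Passing to a further subsequence and multiplying $R$ by a constant, we may take $a_n=1$. We have $\sigma_n\to\infty$, since otherwise the limit would have a sub-Gaussian tail by (G1). By Helly's theorem we may assume that
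$$
p_a^m(x)=\lim_n\P\Big[\max_{[0,2\pi a]}(X_n-X_m)>b_n+x\Big]
$$
exists for all $x\in\R$, $m\geq0$ and rational $a\in(0,1]$. Here $X_0=0$ and $p_1^0(x)=1-\exp(-e^{-x})$. We will deduce that $\int_\T e^r\leq1$, which contradicts the strict form of Jensen's inequality.

\medskip
\noindent\textit{Step 1: tail asymptotics.}
Fix $m$. The function $e^xp_1^m(x)$ is log-concave by Lemma~\ref{lem:prekopa}. It is bounded, because $p_1^0(x-1)\geq\P[\max|X_m|<1]\,p_1^m(x)$. Hence it has a finite limit $c_m$ as $x\to+\infty$.

Let $I_1,\dots,I_k$ be disjoint closed arcs, and let $w$ bound the covariances of $X_n-X_m$ between them for all $n$. Let $g,g_1,\dots,g_k$ be independent $N(0,w)$ variables. By (G3), compare the process equal to $X_n-X_m+g_i$ on $I_i$ with the one obtained by adding $g$ to independent copies of $X_n-X_m$ on the arcs. Since all $g_i$ are positive with probability $2^{-k}$, we get for all $x\in\R$,
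\begin{equation}\label{eq:peaks}
\limsup_n\P\Big[\min_{i\leq k}\max_{I_i}(X_n-X_m)>b_n+x\Big]\leq2^k\,\E\big[p_1^m(x-g)^k\big]\leq Ce^{-kx}.
\end{equation}

If a level is exceeded on an arc, then either the global maximizer lies in a slightly larger arc, or the level is also exceeded outside the larger arc. So (G5) and~\eqref{eq:peaks} give $ap_1^m(x)\leq p_a^m(x)\leq(a+\eps)p_1^m(x)+C_\eps e^{-2x}$ for every $\eps>0$. Therefore
\begin{equation}\label{eq:tail_a}
\lim_{x\to+\infty}e^xp_a^m(x)=ac_m.
\end{equation}
The union bound gives $p_1^0(x)\leq K\,\E\,p_{1/K}^m(x-\max_{[0,2\pi/K]}X_m)$. Multiply by $e^x$, let $x\to\infty$, and then let $K\to\infty$. By dominated convergence,
\begin{equation}\label{eq:cm}
c_me^{\sigma_m^2/2}\geq1.
\end{equation}

\medskip
\noindent\textit{Step 2: a bound without error term.}
Write $p_a=p_a^0$. Fix $x\in\R$ and $h>0$. In~\eqref{eq:prekopa} take $\lambda=h/(y-x)$ and let $y\to\infty$. By~\eqref{eq:tail_a} with $c_0=1$,
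$$
\frac{p_a(x+h)}a\geq e^{-h}\,\frac{p_b(x)-p_a(x)}{b-a}.
$$
Letting $h\to\infty$ gives $p_b(x)-p_a(x)\leq(b-a)e^{-x}$.

Let $p_0=\lim_{a\to0}p_a$. On $I=[0,2\pi a]$, the maximum of $X_n$ differs from $X_m(0)+\max_I(X_n-X_m)$ by at most the oscillation of $X_m$ on $I$. This sum of independent variables has a density bounded by $1/\sigma_m$. So $p_0(x)-p_0(x+h)\leq(h+2)/\sigma_m$. Letting $m\to\infty$ and then $h\to\infty$, we find $p_0=0$. Consequently,
\begin{equation}\label{eq:exact}
p_b(x)\leq be^{-x}\qquad\text{for all }x\in\R\text{ and rational }b\in(0,1).
\end{equation}

\medskip
\noindent\textit{Step 3: counting pairs of peaks.}
Divide $\T$ into $K\geq2$ equal arcs, and choose a closed arc $I_i$ in the interior of each. Let $N$ be the number of the original arcs, and $N'$ the number of the arcs $I_i$, on which $X_n$ exceeds $b_n+x$. Then
$$
\binom{N'}2-\binom{N'}3\leq(N'-1)_+\leq N-\mathbf 1_{\{N\geq1\}}.
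$$
By~\eqref{eq:exact}, the expectation of the right-hand side has a limit not exceeding $e^{-x}-p_1(x)\leq e^{-2x}/2$. Using~\eqref{eq:peaks} with $k=3$, we get $\limsup_n\E\binom{N'}2\leq e^{-2x}/2+Ce^{-3x}$ for all $x\in\R$.

Fix $m$, and now let $w=w_m$ bound $|r_n-r_m|$ between different arcs $I_i$ for all $n>m$. We can take $w_m\to0$. Replace $x$ by $x-g$, where $g$ is an independent $N(0,w)$ variable, and average:
\begin{equation}\label{eq:pairs}
\limsup_n\sum_{i\neq j}\P\Big[\min\big(\max_{I_i}X_n,\max_{I_j}X_n\big)+g>b_n+x\Big]\leq e^{2w-2x}+Ce^{-3x}.
\end{equation}
Condition on $X_m$. By (G3), the probability in~\eqref{eq:pairs} does not increase if $X_n-X_m+g$ is replaced by independent copies on $I_i$ and $I_j$. For each copy, we only count an exceedance occurring at the global maximizer of $X_n-X_m$. By (G5), the lower limit of the probability is then at least
$$
\int_{I_i}\int_{I_j}\E\left[p_1^m(x-g_1-X_m(t))\,p_1^m(x-g_2-X_m(u))\right]du\,dt,
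$$
where $g_1,g_2$ are independent copies of $g$. After multiplication by $e^{2x}$, the integrand tends to $c_m^2e^{w+\sigma_m^2+r_m(t-u)}$ as $x\to\infty$. By dominated convergence, \eqref{eq:cm} and~\eqref{eq:pairs},
$$
\sum_{i\neq j}\int_{I_i}\int_{I_j}e^{r_m(t-u)}\,du\,dt\leq e^{w_m}.
$$
Let $m\to\infty$, then let the $I_i$ fill their arcs, and finally let $K\to\infty$. This gives $\int_\T e^r\leq1$, the required contradiction.\qed

\section{Proof of the formula for the centering}\label{sec:center}
We prove Theorem~\ref{theo:center} by matching the right tail of the density of $M_n$ with that of the Gumbel density.

By Karamata's theorem~\cite[\S1.5]{bgt}, $\sum_{k\leq n}k^2R(k)\sim n^2L(n)/2$ and $L(n)=o(\sigma_n^2)$. In particular $cn^2/\log n\leq\omega_n^2\leq n^2$. Fix $1<q<\kappa$. For large $m$,
$$
\frac{\sigma_m^2}{\sigma_{m-1}^2}\geq1+\frac{L(m)}{m\sigma_m^2}\geq\left(\frac{\log m}{\log(m-1)}\right)^q.
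$$
So for a sufficiently large power of two $K_0$,
\begin{equation}\label{eq:profile}
\frac{\sigma_K^2}{\sigma_n^2}\leq\left(\frac{\log K}{\log n}\right)^q,\qquad K_0\leq K\leq n.
\end{equation}
Hence $s_n^2\sim\sigma_n^2/(2\log n)\to\infty$, and part 1 of Theorem~\ref{theo:main} applies. Put $u_n=\sigma_n\sqrt{2\log\omega_n}$. For fixed $z\geq0$ let $u=u_n+zs_n$ and $\lambda=u/\sigma_n^2$. Then
\begin{equation}\label{eq:level}
\lambda s_n\to1,\qquad\lambda^2L(n)\to2\kappa,\qquad\omega_ne^{-u^2/(2\sigma_n^2)}\to e^{-z}.
\end{equation}

We use two forms of Rice's formula; see~\cite{aw}. First, if a smooth stationary centered Gaussian process has variance $v$ and its derivative has variance at most $v\omega^2$, then its maximum over an interval of length $l$ exceeds $x\geq0$ with probability at most
\begin{equation}\label{eq:rice}
(1+l\omega)e^{-x^2/(2v)}.
\end{equation}
Second, for a nonnegative Borel functional $G$,
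$$
\E\sum_{t\in\T:\,X_n'(t)=0}G(X_n(t+\cdot))=\frac{\sqrt{2\pi}}{\omega_n\sigma_n}\,\E\left[|X_n''(0)|\,G(X_n)\mid X_n'(0)=0\right].
$$
Put $d_n=\sigma_n^2-r_n$ and
$$
Z_n(t)=X_n(t)-\frac{r_n(t)}{\sigma_n^2}X_n(0)-\frac{d_n'(t)}{d_n''(0)}X_n'(0),\qquad\Gamma_n(t)=\frac{Z_n(t)}{\lambda d_n(t)},
$$
with $\Gamma_n(0)$ defined by continuity. The process $Z_n$ is independent of $(X_n(0),X_n'(0))$. Given $X_n(0)=u$ and $X_n'(0)=0$, we have $X_n=u-\lambda d_n(1-\Gamma_n)$. Counting the unique critical point at which the maximum is attained, we find that $M_n$ has the density
\begin{equation}\label{eq:density}
f_n(u)=\lambda\omega_ne^{-u^2/(2\sigma_n^2)}\,\Theta_n(z),\qquad\Theta_n(z)=\E\left[(1-\Gamma_n(0))\mathbf 1_{\{\max\Gamma_n\leq1\}}\right].
\end{equation}
This expression is right-continuous in $u>0$, so it is the log-concave version of the density.

\medskip
\noindent\textit{Distances of order $1/n$.}
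Let $W_n(t)=(X_n(t/n)-X_n(0))/\sqrt{L(n)}$. Its derivative is stationary, with one-sided spectral measure giving mass $k^2R(k)/(n^2L(n))$ to $k/n$. These measures are supported in $[0,1]$ and converge weakly to $x\,dx$. Hence $W_n\to W$ in law and $d_n(\cdot/n)/L(n)\to D$, locally uniformly with all derivatives. Also $\sqrt{L(n)}X_n(0)/\sigma_n^2\to0$ in probability. Since $Z_n$ and $d_n$ vanish to second order at $0$, it follows from~\eqref{eq:level} that
\begin{equation}\label{eq:local}
\Gamma_n(\cdot/n)\to\Gamma\quad\text{in law in }C[-A,A],\text{ for every }A>0.
\end{equation}
The distribution function of $\max_{[-A,A]}\Gamma$ is positive on $(0,\infty)$, because centered Gaussian small balls have positive probability. By (G4) it is continuous at $1$.

\medskip
\noindent\textit{Intermediate distances.}
Let $I_K=\{1/(2K)\leq|t|\leq1/K\}$, where $K$ is a power of two with $K_0\leq K\leq n/A$. These sets cover $\{A/n\leq|t|\leq1/K_0\}$. By~\eqref{eq:abel} and Karamata's theorem,
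\begin{equation}\label{eq:annulus}
|r_n(t)-\sigma_K^2|\leq CL(K),\qquad t\in I_K.
\end{equation}
Fix $\delta\in(0,1)$ with $12\delta^{q-1}\leq1$, and suppose that $K\geq n^\delta$. Put $\Delta=\sigma_n^2-\sigma_K^2$ and $y=\log(n/K)\geq\log A$. Slow variation gives $\Delta\geq\frac12L(K)\log A$ for large $n$. So on $I_K$, for large $A$,
$$
d_n=\Delta\left(1+O(1/\log A)\right),\qquad\Var Z_n\leq2d_n\leq3\Delta.
$$
Apply~\eqref{eq:rice} to $X_n-X_K$ with $\omega=n$, and bound the oscillation of $X_K$ by the integral of $|X_K'|$. Together with Jensen's inequality this gives
$$
\E\max_{I_K}Z_n\leq\E\max_{|t|\leq1/K}X_n(t)\leq\sqrt\Delta\,(\sqrt{2y}+C).
$$
On the other hand, by~\eqref{eq:profile} and the convexity of $x^q$,
$$
\lambda^2\Delta=(2+o(1))\left(1-\frac{\sigma_K^2}{\sigma_n^2}\right)\log n\geq(2+o(1))\,\frac{1-\delta^q}{1-\delta}\,y.
$$
The last fraction exceeds $1$. Hence $\lambda\min_{I_K}d_n-\E\max_{I_K}Z_n\geq c\sqrt{\Delta y}$ for large $A$ and $n$. By (G1), $\P[\max_{I_K}\Gamma_n>1]\leq e^{-cy}$, and therefore
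\begin{equation}\label{eq:middle}
\sum_{n^\delta\leq K\leq n/A}\P\Big[\max_{I_K}\Gamma_n>1\Big]\leq CA^{-c}.
\end{equation}

By~\eqref{eq:local}, \eqref{eq:middle} and symmetry, $\P[\sup_{|t|\geq A}|\Gamma(t)|\leq1]>0$ for large $A$. Also $\P[\max_{|t|\leq A}|\Gamma(t)|\leq1]>0$. Symmetric convex events are positively correlated under a centered Gaussian law~\cite{royen}, so $\P[\sup_\R|\Gamma|\leq1]>0$. This proves that $0<\vartheta_\kappa<\infty$.

\medskip
\noindent\textit{Large distances.}
Let $K_0\leq K<n^\delta$. If $K_0$ is large, then~\eqref{eq:annulus} and~\eqref{eq:profile} give, on $I_K$,
$$
\frac{r_n}{\sigma_n^2}\leq\frac{2\sigma_K^2}{\sigma_n^2}\leq\frac{\log K}{6\log n}=:\rho.
$$
Since $X_n-Z_n$ is symmetric and independent of $Z_n$, we have $\P[\max_{I_K}Z_n>x]\leq2\P[\max_{I_K}X_n>x]$. Take $x=u(1-\rho)$ and use~\eqref{eq:rice}, \eqref{eq:level} and $u^2\leq3\sigma_n^2\log n$:
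$$
\P\Big[\max_{I_K}\Gamma_n>1\Big]\leq C\,\frac{\omega_n}K\,e^{-u^2/(2\sigma_n^2)}e^{3\rho\log n}\leq Ce^{-z}K^{-1/2}.
$$
On $\{1/K_0\leq|t|\leq\pi\}$ we have $r_n/\sigma_n^2\leq C/\sigma_n^2=o(1/\log n)$, and the same argument gives the bound $Ce^{-z}$. Adding these estimates to~\eqref{eq:middle}, we obtain, with constants independent of $A$ and $z$,
\begin{equation}\label{eq:far}
\limsup_{n\to\infty}\P\Big[\max_{A/n\leq|t|\leq\pi}\Gamma_n(t)>1\Big]\leq C(A^{-c}+e^{-z}).
\end{equation}

\medskip
\noindent\textit{Conclusion.}
Combine~\eqref{eq:local}, \eqref{eq:far} and the Cauchy--Schwarz inequality, and let $A\to\infty$. This gives
$$
\limsup_{n\to\infty}|\Theta_n(z)-\vartheta_\kappa|\leq Ce^{-z/2}.
$$
Put $c_n=(\E M_n-u_n)/s_n-\gamma$. By Theorem~\ref{theo:main}, (L3), \eqref{eq:level} and~\eqref{eq:density}, for each fixed $z\geq0$,
$$
\Theta_n(z)=\exp\left(c_n-e^{c_n-z}\right)+o(1).
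$$
Since $\vartheta_\kappa>0$, taking one large $z$ shows that $c_n$ is bounded. Letting $z\to\infty$ then shows that its only limit point is $\log\vartheta_\kappa$. Thus $\E M_n-\gamma s_n=u_n+s_n(\log\vartheta_\kappa+o(1))$, and Theorem~\ref{theo:center} follows from Theorem~\ref{theo:main}.\qed

\begin{thebibliography}{99}
\bibitem{abgh} A.~Alban, A.~Bovier, A.~Gros and L.~Hartung. From 1 to infinity: the log-correction for the maximum of variable-speed branching Brownian motion. arXiv:2405.03580.
\bibitem{aw} J.-M.~Aza\"is and M.~Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{bgt} N.~H.~Bingham, C.~M.~Goldie and J.~L.~Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{bh} A.~Bovier and L.~Hartung. Variable speed branching Brownian motion 1. Extremal processes in the weak correlation regime. arXiv:1403.6332.
\bibitem{bk} A.~Bovier and I.~Kurkova. Derrida's generalized random energy models 2: models with continuous hierarchies. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 40, 2004.
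\bibitem{bz} M.~Bramson and O.~Zeitouni. Tightness for a family of recursion equations. \emph{Ann. Probab.}, 37, 2009.
\bibitem{cck} V.~Chernozhukov, D.~Chetverikov and K.~Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields}, 162, 2015.
\bibitem{cs} M.~Cule and R.~Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electron. J. Stat.}, 4, 2010.
\bibitem{drz} J.~Ding, R.~Roy and O.~Zeitouni. Convergence of the centered maximum of log-correlated Gaussian fields. \emph{Ann. Probab.}, 45, 2017.
\bibitem{ehrhard} A.~Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.}, 53, 1983.
\bibitem{fh} M.~Fels and L.~Hartung. Extremes of the 2d scale-inhomogeneous discrete Gaussian free field: convergence of the maximum in the regime of weak correlations. arXiv:1912.13184.
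\bibitem{fb} Y.~V.~Fyodorov and J.-P.~Bouchaud. Freezing and extreme-value statistics in a random energy model with logarithmically correlated potential. \emph{J. Phys. A}, 41, 2008.
\bibitem{gordon} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50, 1985.
\bibitem{kabluchko} Z.~Kabluchko. The maximum of the Gaussian $1/f^\alpha$-noise in the case $\alpha<1$. arXiv:1010.1902.
\bibitem{kp} J.-P.~Kahane and J.~Peyri\`ere. Sur certaines martingales de Benoit Mandelbrot. \emph{Adv. Math.}, 22, 1976.
\bibitem{kimpollard} J.~Kim and D.~Pollard. Cube root asymptotics. \emph{Ann. Statist.}, 18, 1990.
\bibitem{lm} J.~Li and S.~Muirhead. The maximum of a strongly correlated Gaussian process. arXiv:2605.20700.
\bibitem{lv} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.
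\bibitem{madaule} T.~Madaule. Maximum of a log-correlated Gaussian field. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 51, 2015.
\bibitem{mz} P.~Maillard and O.~Zeitouni. Slowdown in branching Brownian motion with inhomogeneous variance. arXiv:1307.3583.
\bibitem{pv} G.~Paouris and P.~Valettas. A Gaussian small deviation inequality for convex functions. \emph{Ann. Probab.}, 46, 2018.
\bibitem{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.
\bibitem{royen} T.~Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.}, 48, 2014.
\bibitem{sw} A.~Saumard and J.~A.~Wellner. Log-concavity and strong log-concavity: a review. \emph{Stat. Surv.}, 8, 2014.
\bibitem{seleznjev} O.~V.~Seleznjev. Limit theorems for maxima and crossings of a sequence of Gaussian processes and approximation of random processes. \emph{J. Appl. Probab.}, 28, 1991.
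\bibitem{tanguy} K.~Tanguy. Some superconcentration inequalities for extrema of stationary Gaussian processes. arXiv:1503.06563.
\end{thebibliography}
\end{document}
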